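# An Order-Free Frequency-Domain Fundamental Lemma for Closed Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-domain version of Willems' fundamental lemma recovers the trajectories of a linear plant from exact samples of its frequency response, whose number must grow with the plant order. We prove a counterpart for closed loops that allows noise and does not involve the order. The plant is discrete-time, multivariable and possibly unstable. Its full frequency response is measured on an $N$-point equidistant grid with chordal error at most $\varepsilon$. The only prior knowledge is that some unknown controller yields a closed loop with gain at most $\kappa$ on $|z|\geqslant1$ and at most $\gamma$ on $|z|>1/R$, for given $\kappa$, $\gamma$ and $R>1$.

The data then define a convex set that contains all such closed loops. If $\kappa^2\varepsilon$ and $\gamma^2R^{-N/2}$ are small, every element of this set is approximately realized by an explicit stabilizing controller. No initial controller or count of unstable poles is used. For exact data, $R^N>8\gamma^2+1$ suffices. For fixed $R$ and large $\kappa$ and $\gamma$, this count of about $2\ln\gamma/\ln R$ points is optimal among even $N$, up to an additive constant. A second convex program stabilizes the plant from $O(\ln(e\kappa)\ln(e\gamma)/\ln R)$ points whenever $\arcsin\varepsilon$ is at most a fixed fraction, below one half, of $\arcsin(1/\kappa)$. The factor one half is exact: above it, for every $\kappa>1$ and suitable $R$ and $\gamma$, no number of frequencies suffices. The lower bounds concern linear time-invariant controllers.

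## I. Introduction

Willems' fundamental lemma [1] describes the finite trajectories of a controllable linear time-invariant (LTI) system in terms of one sufficiently rich experiment. Meijer, Scheres, Nouwens, Dolk and Heemels [2] showed that samples of the frequency-response function (FRF) can play the same role, even for unstable plants, and used this for simulation and control. Their lemma needs exact data that are persistently exciting of order $L+n_x$, where $L$ is the horizon and $n_x$ is the plant order.

FRF measurements, however, are noisy, and they are most useful when the order is large or unknown. Three difficulties then arise. The plant may have a resonance between two samples. The Nyquist criterion needs the number of unstable poles, which noisy samples do not determine. Finally, the set of stabilizing controllers is not convex. This raises a basic question: how many frequencies, measured how accurately, are needed to control a plant of unknown order?

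Existing results use additional information.

- Worst-case and finite-sample identification [3], [4] assume a stable plant with a bound on the decay of its impulse response. Unstable plants are handled through a known stabilizing controller [5].
- The $\nu$-gap [6] measures errors pointwise, but includes a winding-number condition. In [7], this condition is enforced using a known stabilizing controller.
- Direct synthesis from FRF data uses the FRFs of stable coprime factors [8], or iterates from a stabilizing controller [9], [10]. Spin et al. [10] obtain multivariable guarantees from finitely many uncertain samples, assuming that the FRF lies in an interpolated uncertainty set between them. Unlike the present paper, they allow a prescribed controller structure.
- The input-output parametrization [11] is convex, but needs an exact model. For unstable plants, small residuals in its constraints can destabilize the loop [12].
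- In the time domain, [13] approximates finite-horizon behaviors from noisy data, with an error bound that does not depend on the order.

In this paper, we assume only that the design specification can be met: some controller, which we do not know, achieves a given gain and decay rate. For full FRF data on an equidistant grid, we prove three results.

1. A convex set built from the data describes all closed loops that meet the specification, up to an explicit error, and also the trajectories from rest of every length (Theorem 1). The required number of frequencies is set by the specification alone. It involves neither the order, the horizon, the number of channels nor the open-loop damping.
2. A second convex program finds a stabilizing controller for noise up to any fixed fraction below one half of the specified stability margin, both measured as angles. It needs only a logarithmic factor more frequencies (Theorem 2).
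3. For LTI controllers, the frequency count for exact data and the factor one half cannot be improved in general (Theorem 3).

Several tools are classical: the description of a closed loop as a projection [14], the rounding of an almost idempotent to an idempotent [15], the roughness argument for exponential dichotomies [16], and parity interlacing [17]. The new step is to interpolate polynomial expressions in two closed loops, the designed one and an unknown achievable one. These expressions are small at the samples and bounded on a larger disc, even if the plant has poles there.

Section II collects preliminaries, and Section III states the problem. Sections IV, V and VI present the three results, and Section VII concludes. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Basic notation

We write $j$ for the imaginary unit, $A^{\mathsf H}$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for induced norms. Transfer functions are written in the delay variable $\lambda=z^{-1}$, so unstable poles lie in $\mathbb D:=\{|\lambda|\leqslant1\}$. A function is *real* if its Taylor coefficients at $0$ are real. We set
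$$\|F\|_{\infty,R}:=\sup_{|\lambda|<R}\|F(\lambda)\|,\qquad \|F\|_\infty:=\|F\|_{\infty,1}.$$
We use that $\|I-T\|=\|T\|$ for every idempotent matrix $T\neq0,I$ [18].

### B. Closed loops as projections

A *plant* is a real $n_y\times n_u$ function $P$ that is meromorphic on a neighborhood of $\mathbb D$ and analytic at $0$. This includes all finite-dimensional systems $P(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$, but $P$ need not be rational. A *controller* is an $n_u\times n_y$ function $K$ of the same kind with $K(0)=0$. Thus it is LTI and, as in [2], uses past outputs only. The subspaces
$$\mathcal V_P(\lambda):=\operatorname{im}\begin{bmatrix}I\\P(\lambda)\end{bmatrix},\qquad \mathcal W_K(\lambda):=\operatorname{im}\begin{bmatrix}K(\lambda)\\I\end{bmatrix}$$
extend continuously, with constant dimension, across the poles.

In the loop $y=Pu$, $u=v_u+K(y-v_y)$, the map from $(v_u,v_y)$ to $(u,y)$ is
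$$T(P,K):=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.$$
It is the projection onto $\mathcal V_P$ along $\mathcal W_K$. We say that $K$ *stabilizes* $P$ if $T(P,K)$ has no pole in $\mathbb D$. This is the usual internal stability, and it is equivalent to
$$\mathcal V_P(\lambda)\cap\mathcal W_K(\lambda)=\{0\}\quad\text{for all }\lambda\in\mathbb D.\tag{1}$$
The number $1/\|T(P,K)\|_\infty$ is the gap-metric stability margin [6], [14].

Every closed loop $Q=T(P,K)$ satisfies
$$Q(0)=\begin{bmatrix}I&0\\ \ast&0\end{bmatrix}.\tag{2}$$
Conversely, let $E$ be real, analytic on a neighborhood of $\mathbb D$ and idempotent, with $E(0)$ of the form (2). Then $E$ has constant rank $n_u$, and $K=-E_{11}^{-1}E_{12}$ is a controller with $\mathcal W_K=\ker E$. This equality is clear where $E_{11}$ is invertible and follows elsewhere by continuity.

## III. Problem Setting

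Let $\lambda_k:=e^{-2\pi jk/N}$ for $k=0,\dots,N-1$. For $N=2M$, this is the grid of [2] together with its conjugates and the Nyquist frequency. By symmetry, only $\lfloor N/2\rfloor+1$ frequencies have to be measured.

At each frequency, $n_u$ experiments give linearly independent input-output spectra $(\hat U_k^e,\hat Y_k^e)$. Let $\hat\Pi_k$ be the orthogonal projection onto their span, and let $\Pi_k$ be the orthogonal projection onto $\mathcal V_P(\lambda_k)$.

**Assumption 1.** For a known $\varepsilon\in[0,1)$, we have $\|\hat\Pi_k-\Pi_k\|\leqslant\varepsilon$ for all $k$.

This is a bound on the chordal error. It is implied by an additive FRF error of norm at most $\varepsilon$, and it permits much larger additive errors near resonances.

Next, fix $R>1$ and $1\leqslant\kappa\leqslant\gamma$. Let $\mathcal Q$ be the convex set of real square matrix functions of size $n_u+n_y$ that are analytic on $|\lambda|<R$, satisfy (2), and obey
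$$\|Q\|_\infty,\ \|I-Q\|_\infty\leqslant\kappa,\qquad \|Q\|_{\infty,R},\ \|I-Q\|_{\infty,R}\leqslant\gamma.$$
A closed loop in $\mathcal Q$ has stability margin at least $1/\kappa$, and its impulse response is bounded by $\gamma R^{-i}$ at time $i$. The achievable closed loops that meet this specification form the set
$$\mathcal A:=\{T(P,K)\mid K\text{ is a controller}\}\cap\mathcal Q.$$

**Assumption 2.** The set $\mathcal A$ is not empty.

Every finite-dimensional plant satisfies Assumption 2 for some $(\kappa,R,\gamma)$, although these parameters may be poor if the plant is hard to control. The assumption does not bound the order, and it allows poles on or near the unit circle. It is prior knowledge: finitely many samples cannot exclude an almost cancelled unstable pole.

Our goal is to describe $\mathcal A$, and to find a stabilizing controller, using only the data and $(\varepsilon,\kappa,R,\gamma)$.

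## IV. A Fundamental Lemma for Closed Loops

A closed loop maps into $\mathcal V_P$ and acts as the identity on it. Imposing this at the samples, up to the noise level, gives the convex set
$$\mathcal D:=\Big\{Q\in\mathcal Q\ \Big|\ \|(I-\hat\Pi_k)Q(\lambda_k)\|\leqslant\kappa\varepsilon,\ \|(I-Q(\lambda_k))\hat\Pi_k\|\leqslant\kappa\varepsilon\text{ for all }k\Big\}.$$

An element of $\mathcal D$ is generally not a closed loop. The formula $-Q_{11}^{-1}Q_{12}$ for the controller is then unsafe, because for unstable plants it relies on exact cancellations [12]. We therefore round $Q$ to an idempotent first.

**Definition 1.** Let $Q\in\mathcal Q$, and suppose that $Q(\lambda)$ has no eigenvalue with real part $\frac12$ for any $\lambda\in\mathbb D$. Let $E(\lambda)$ be the spectral projection of $Q(\lambda)$ for the eigenvalues with real part above $\frac12$. The *controller of $Q$* is $K_Q:=-E_{11}^{-1}E_{12}$.

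Here $E$ is real and analytic near $\mathbb D$, and $E(0)=Q(0)$. Hence $\mathcal W_{K_Q}=\ker E$.

The role of persistence of excitation is played by the number
$$\eta:=\min_{m\in\{1,\dots,N\}}\left(2\kappa^2\varepsilon\sqrt{\frac Nm}+\frac{2\gamma^2R^{m-1}}{R^N-1}\right).\tag{3}$$
We write $Q^{(L)}$ for the lower block-triangular Toeplitz matrix formed from the first $L$ Taylor coefficients of $Q$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\eta<\frac14$. Then:*

1. *$\mathcal A\subseteq\mathcal D$.*
2. *For every $Q\in\mathcal D$, the controller $K_Q$ is well defined, stabilizes $P$, and satisfies*
$$\|T(P,K_Q)-Q\|_\infty\leqslant\frac{3\eta}{1-3\eta}\|Q\|_\infty\leqslant12\kappa\eta.$$
3. *For every $Q\in\mathcal D$ and $L\geqslant1$, each input-output trajectory $w$ of length $L$ that starts from rest satisfies $|w-Q^{(L)}w|\leqslant\eta|w|$. Conversely, every sequence $w$ of length $L$ lies within $|w-Q^{(L)}w|+\eta|w|$ of such a trajectory.*

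For exact data, the choice $m=1$ shows that $\eta<\frac14$ as soon as
$$R^N>8\gamma^2+1.\tag{4}$$
For example, $R=1.05$ and $\gamma=20$ require $N=166$, that is, 84 measured frequencies, whatever the order of the plant. For noisy data and $R^N\geqslant2$, the choice $m=\lceil N/2\rceil$ gives
$$\eta\leqslant3\kappa^2\varepsilon+4\gamma^2R^{-N/2}.$$

Theorem 1 makes synthesis from FRF data globally convex. Let $f$ be a convex cost that is $c_f$-Lipschitz for $\|\cdot\|_\infty$, such as a weighted $\mathcal H_2$ or $\mathcal H_\infty$ norm. If $Q$ minimizes $f$ over $\mathcal D$, then statements 1 and 2 give
$$f(T(P,K_Q))\leqslant\inf_{T\in\mathcal A}f(T)+12c_f\kappa\eta.$$
The infimum is the best cost available, within the specification, to a designer who knows the plant.

**Remark 1 (Finite-dimensional program).** Let $T\in\mathcal A$. Its de la Vallée Poussin mean of degree below $2d$ has the same first $d$ coefficients as $T$ and is bounded by $3\gamma$ on $|\lambda|<R$. By the Schwarz lemma, it is within $\delta:=4\gamma R^{-d}$ of $T$ on $\mathbb D$. For $\delta\leqslant1$, it therefore belongs to the set $\mathcal D$ with parameters $(\varepsilon+\delta,\kappa+\delta,R,3\gamma)$. After this change of parameters, one may restrict $Q$ to polynomials. The bounded real lemma then turns the constraints into finitely many linear matrix inequalities (LMIs).

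**Remark 2 (Finite-order controller).** The solution of $U'=(E'E-EE')U$, $U(0)=I$, is analytic and invertible near $\mathbb D$ and satisfies $EU=UE(0)$ [19, Sec. II.4.2]. Its last $n_y$ columns are thus right coprime factors of $K_Q$. Truncating their Taylor series gives finite-order controllers whose closed loops converge to $T(P,K_Q)$ uniformly on $\mathbb D$.

## V. Stabilization up to Half the Margin

Theorem 1 tolerates noise of order $\kappa^{-2}$. If only stabilization is required, noise of order $\kappa^{-1}$ can be tolerated. Let
$$\theta:=\arcsin(1/\kappa)$$
be the specified margin, measured as an angle, and define
$$J_k:=2\hat\Pi_k-I,\qquad D_k:=\hat\Pi_k+\cot(\theta/2)\,(I-\hat\Pi_k).$$
For $\tau\in(0,1)$, consider the following constraints on $Q\in\mathcal Q$, for all $k$:
$$J_kS_k+S_k^{\mathsf H}J_k\succcurlyeq\frac\tau2\big(I+S_k^{\mathsf H}S_k\big),\qquad S_k:=D_k\big(2Q(\lambda_k)-I\big)D_k^{-1}.\tag{5}$$
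By a Schur complement, these are LMIs in the values $Q(\lambda_k)$.

**Theorem 2.** *For every $\tau\in(0,1)$, there is a constant $c_\tau$, depending only on $\tau$, with the following property. Let Assumptions 1 and 2 hold, and suppose that*
$$\arcsin\varepsilon\leqslant(1-\tau)\frac\theta2,\qquad N\geqslant c_\tau\,\frac{\ln(e\kappa)\ln(e\gamma)}{\ln R}.$$
*Then every $T\in\mathcal A$ satisfies (5). Moreover, for every $Q\in\mathcal Q$ satisfying (5), the controller $K_Q$ is well defined, stabilizes $P$, and achieves $\|T(P,K_Q)\|_\infty\leqslant c_\tau\kappa^2$.*

No winding number appears in (5). The constraints are convex, so the segment from any solution to an unknown $T\in\mathcal A$ is feasible. In the proof, this segment takes the place of the encirclement count. The constant $c_\tau$ comes from Runge's theorem, and we do not estimate it.

## VI. Limits of Frequency-Domain Data

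The following lower bounds apply to every design method that returns an LTI controller. Put
$$c_R:=\exp\left(\frac{\pi^2}{4\operatorname{artanh}(1/R)}\right),$$
which tends to $1$ as $R\downarrow1$.

**Theorem 3.** *The following statements hold for finite-dimensional plants with $n_u=n_y=1$.*

1. *Let $R>1$ and $c>c_R$. For every sufficiently large even $N$, if $\kappa\geqslant\sqrt2\,c$ and $\gamma\geqslant cR^{N/2}$, there is an exact data set such that no controller stabilizes all plants that produce it and satisfy Assumption 2.*
2. *For every $R>1$, there is $c_R'$ such that the following holds. Let $Z$ be any conjugate-symmetric set of $N$ points on the unit circle, and let $\kappa=\gamma\geqslant c_R'N^3R^N$. Then no controller stabilizes all plants that vanish on $Z$ and satisfy Assumption 2.*
3. *Let $\kappa>1$ and $\arcsin\varepsilon>\theta/2$. There exist $R>1$, $\gamma$, and two plants satisfying Assumption 2 that have no common stabilizing controller, although for every $N$ one data set satisfies Assumption 1 for both.*

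Fix $R$ and $\kappa>\sqrt2\,c_R$. By statement 1 and (4), the threshold for even $N$ with exact data is
$$N=\frac{2\ln\gamma}{\ln R}+O(1)\qquad(\gamma\to\infty).$$
Thus $\ln\gamma/\ln R$ acts as an effective plant order.

Statement 2 also covers frequencies that are chosen adaptively, because all measured responses are zero. For $\kappa=\gamma$, no choice of frequencies can therefore save more than a factor of two asymptotically. Statement 3 and Theorem 2 identify $\theta/2$ as the noise threshold.

## VII. Conclusions

If a closed-loop specification on gain and decay rate is achievable, finitely many noisy FRF samples suffice to find a stabilizing, near-optimal controller by convex optimization. The required data depend on the specification and not otherwise on the plant. We determined the number of equidistant frequencies needed for exact data, and the noise level up to which stabilization is possible.

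Three questions remain open: whether the factor $\ln(e\kappa)$ in Theorem 2 is needed, whether adaptive frequency selection can gain the factor of two, and what happens at $\arcsin\varepsilon=\theta/2$. We have not treated fixed-structure controllers or hard signal constraints.

## Appendix

### A. An interpolation inequality

**Lemma 1.** *Let $F$ be bounded and analytic on $|\lambda|<R$, with values in the bounded operators on a Hilbert space. For $m\in\{1,\dots,N\}$,*
$$\|F\|_\infty\leqslant\sqrt{\frac Nm}\,\max_k\|F(\lambda_k)\|+\frac{2R^{m-1}}{R^N-1}\|F\|_{\infty,R}.$$

*Proof.* By the maximum principle and continuity, it suffices to bound $F(\lambda)$ for $|\lambda|=1$ with $\lambda^N\neq1$. Define
$$h(\zeta):=\frac{R^2-1}{R^2-\bar\lambda\zeta}\cdot\frac1m\sum_{i=0}^{m-1}(\bar\lambda\zeta)^i,\qquad \ell_k:=\frac1N\sum_{i=0}^{N-1}(\lambda\bar\lambda_k)^i.$$
Since $h(\lambda)=1$, the residue theorem gives, for $1<r<R$,
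$$F(\lambda)=\sum_k\ell_kh(\lambda_k)F(\lambda_k)+\frac1{2\pi j}\oint_{|\zeta|=r}\frac{(\lambda^N-1)h(\zeta)F(\zeta)}{(\zeta^N-1)(\zeta-\lambda)}\,\mathrm d\zeta.$$
The first factor of $h$ has modulus at most $1$ on the unit circle. By Parseval's identity, $\sum_k|\ell_k|^2=1$ and $\sum_k|h(\lambda_k)|^2\leqslant N/m$. The Cauchy–Schwarz inequality gives the first term of the bound.

On $|\zeta|=R$, we have $|R^2-\bar\lambda\zeta|=R|\zeta-\lambda|$. The Poisson integral then yields
$$\frac1{2\pi}\oint_{|\zeta|=R}\frac{|h(\zeta)|}{|\zeta-\lambda|}|\mathrm d\zeta|\leqslant\frac{R^{m-1}}{2\pi}\int_0^{2\pi}\frac{R^2-1}{|Re^{j\phi}-\lambda|^2}\,\mathrm d\phi=R^{m-1}.$$
Letting $r\uparrow R$ gives the second term. ∎

### B. Proof of Theorem 1

*Statement 1.* Let $T\in\mathcal A$. At $\lambda_k$, we have $\Pi_kT=T$ and $T\Pi_k=\Pi_k$. Hence
$$(I-\hat\Pi_k)T=(\Pi_k-\hat\Pi_k)T,\qquad (I-T)\hat\Pi_k=(I-T)(\hat\Pi_k-\Pi_k).$$
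Both have norm at most $\kappa\varepsilon$, so $T\in\mathcal D$.

*The main estimate.* Let $Q,Q'\in\mathcal D$. At $\lambda_k$,
$$(I-Q)Q'=\big[(I-Q)\hat\Pi_k\big]Q'+(I-Q)\big[(I-\hat\Pi_k)Q'\big],$$
which has norm at most $2\kappa^2\varepsilon$. Also, $\|(I-Q)Q'\|_{\infty,R}\leqslant\gamma^2$. Lemma 1 gives
$$\|(I-Q)Q'\|_\infty\leqslant\eta\quad\text{for all }Q,Q'\in\mathcal D.\tag{6}$$

*Statement 2.* Fix $Q\in\mathcal D$, $T_\star\in\mathcal A$ and $\lambda\in\mathbb D$, and omit the argument $\lambda$. Put $S:=2Q-I$ and $X:=Q-Q^2$. Then $S^2=I-4X$, and $\|4X\|\leqslant4\eta<1$ by (6). So $S$ has no eigenvalue on the imaginary axis, and $K_Q$ is well defined. Moreover,
$$2E-I=S(I-4X)^{-1/2},$$
where the square root is given by the binomial series.

If $v\in\ker E$, then $Sv=-(I-4X)^{1/2}v$. Since $1-\sqrt{1-4x}$ has nonnegative Taylor coefficients,
$$|Qv|=\tfrac12\big|\big(I-(I-4X)^{1/2}\big)v\big|\leqslant\tfrac12\big(1-\sqrt{1-4\eta}\big)|v|\leqslant2\eta|v|.\tag{7}$$
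If $v\in\mathcal V_P$, then $v=T_\star v$, and (6) gives
$$|(I-Q)v|\leqslant\eta|v|.\tag{8}$$
A vector in both subspaces satisfies $|v|\leqslant3\eta|v|$, and so is zero. By (1), $K_Q$ stabilizes $P$.

Let $T:=T(P,K_Q)$. We have $Q-T=Q(I-T)-(I-Q)T$. Using (7), (8) and $\|I-T\|=\|T\|$, we obtain
$$\|Q-T\|\leqslant3\eta\|T\|\leqslant3\eta\big(\|Q\|+\|Q-T\|\big).$$
Rearranging proves statement 2.

*Statement 3.* The map $F\mapsto F^{(L)}$ is multiplicative, and $\|F^{(L)}\|\leqslant\|F\|_\infty$. The trajectories from rest form the image of the idempotent $T_\star^{(L)}$. For such a trajectory, $w-Q^{(L)}w=((I-Q)T_\star)^{(L)}w$, and (6) gives the first claim.

For arbitrary $w$, the sequence $(T_\star Q)^{(L)}w$ is a trajectory from rest, and
$$w-(T_\star Q)^{(L)}w=\big(w-Q^{(L)}w\big)+\big((I-T_\star)Q\big)^{(L)}w.$$
Applying (6) gives the second claim. ∎

### C. Invertibility between the samples

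**Lemma 2.** *For every $b\geqslant1$, there is $c_b$ with the following property. Let $s,\Gamma\geqslant1$, and let $\mathcal K$ be as in Lemma 1, with $\|\mathcal K\|_{\infty,R}\leqslant\Gamma$. Suppose that each $\mathcal K(\lambda_k)$ is similar, through an operator with condition number at most $s$, to an operator $\tilde{\mathcal K}_k$ satisfying*
$$\|\tilde{\mathcal K}_k\|\leqslant b,\qquad \|(I-t\tilde{\mathcal K}_k)^{-1}\|\leqslant b\quad\text{for all }t\in[0,1].$$
*If $N\ln R\geqslant c_b\ln(es)\ln(e\Gamma)$, then $I-\mathcal K(\lambda)$ is invertible for all $\lambda\in\mathbb D$, and its inverse has norm at most $c_bs$.*

*Proof.* Below, $c$ denotes constants that depend only on $b$. Let
$$\Omega:=\Big\{\zeta\ \Big|\ |\zeta|\leqslant b+1,\ \operatorname{dist}(\zeta,[1,\infty))\geqslant\tfrac1{2b}\Big\}.$$
The resolvent of $\tilde{\mathcal K}_k$ is bounded by $b$ on $[1,\infty)$, and hence by $2b$ within distance $1/(2b)$ of this ray. It is bounded by $1$ for $|\zeta|\geqslant b+1$. Thus the spectrum lies in the interior of $\Omega$, and the resolvent is bounded by $2b$ on $\partial\Omega$.

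The complement of $\Omega\cup\{1\}$ is connected. By Runge's theorem, there are polynomials that equal $1$ at $\zeta=1$ and are arbitrarily small on $\Omega$. Cauchy's formula on $\partial\Omega$ therefore provides a polynomial $p$, depending only on $b$, such that
$$p(1)=1,\qquad\|p(\tilde{\mathcal K}_k)\|\leqslant\tfrac12\quad\text{for all }k.$$

Let $n:=\lceil\log_2(8s)\rceil$, let $q$ be the polynomial $(1-p(\zeta))/(1-\zeta)$, and put
$$\mathcal F:=p(\mathcal K)^n,\qquad \mathcal M:=q(\mathcal K)\sum_{i=0}^{n-1}p(\mathcal K)^i.$$
Then $(I-\mathcal K)\mathcal M=\mathcal M(I-\mathcal K)=I-\mathcal F$. At the samples, the similarity gives $\|\mathcal F\|\leqslant s2^{-n}\leqslant\frac18$ and $\|\mathcal M\|\leqslant cs$. On $|\lambda|<R$, both functions are bounded by $\exp(c\ln(es)\ln(e\Gamma))$.

Apply Lemma 1 with $m=\lceil N/2\rceil$. For $R^N\geqslant2$, its two coefficients are at most $\sqrt2$ and $4R^{-N/2}$. If $c_b$ is large enough, we get $\|\mathcal F\|_\infty\leqslant\frac12$ and $\|\mathcal M\|_\infty\leqslant cs$. Hence $(I-\mathcal K)^{-1}=\mathcal M(I-\mathcal F)^{-1}$ exists on $\mathbb D$ and has norm at most $2cs$. ∎

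### D. Proof of Theorem 2

*Step 1: Feasibility.* Let $T\in\mathcal A$, fix $k$, and put $\alpha:=\arcsin\varepsilon$. Vectors in $\operatorname{im}T(\lambda_k)$ make an angle of at most $\alpha\leqslant(1-\tau)\theta/2$ with $\operatorname{im}\hat\Pi_k$. Since $\|I-T(\lambda_k)\|\leqslant\kappa$, vectors in $\ker T(\lambda_k)$ make an angle of at least $\theta$ with $\operatorname{im}T(\lambda_k)$. By the triangle inequality for angles, their angle with $\operatorname{im}\hat\Pi_k$ is at least $\theta-\alpha\geqslant(1+\tau)\theta/2$.

The tangent of the angle between $w$ and $\operatorname{im}\hat\Pi_k$ is $\sigma(w):=|(I-\hat\Pi_k)w|/|\hat\Pi_kw|$. Multiplication by $D_k$ divides it by $\tan(\theta/2)$. Let $p\in D_k\operatorname{im}T(\lambda_k)$ and $q\in D_k\ker T(\lambda_k)$ be nonzero. Convexity of the tangent gives $\sigma(p)\leqslant1-\tau$ and $\sigma(q)\geqslant1+\tau$. Since $w^{\mathsf H}J_kw=|w|^2(1-\sigma(w)^2)/(1+\sigma(w)^2)$, it follows that
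$$p^{\mathsf H}J_kp\geqslant\tfrac\tau2|p|^2,\qquad q^{\mathsf H}J_kq\leqslant-\tfrac\tau2|q|^2.$$
Every $w$ decomposes as $p+q$ along these two subspaces, and $S_kw=p-q$. Therefore
$$\Re\,w^{\mathsf H}J_kS_kw=p^{\mathsf H}J_kp-q^{\mathsf H}J_kq\geqslant\tfrac\tau4\big(|w|^2+|S_kw|^2\big),$$
which is (5).

*Step 2: An auxiliary operator.* Fix $T_\star\in\mathcal A$ and any $Q\in\mathcal Q$ satisfying (5). Put $S:=2Q-I$ and $S_\star:=2T_\star-I$, and let $S_k$ and $S_{\star,k}$ be their scaled samples as in (5). By (5), each matrix $A\in\{S_k,S_{\star,k}\}$ satisfies
$$\|A\|\leqslant4/\tau,\qquad\Re\,w^{\mathsf H}J_kAw\geqslant\tfrac\tau4|w|^2\quad\text{for all }w.\tag{9}$$
The same holds for their convex combinations.

Let $\partial$ be differentiation with respect to $\xi$ on $L^2(\mathbb R;\mathbb C^{n_u+n_y})$, with domain the Sobolev space $H^1$. Let $\chi$ be multiplication by the indicator of $\{\xi>0\}$. Matrices act pointwise. Since $T_\star$ is idempotent,
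$$(\partial-S_\star)^{-1}=(\partial-1)^{-1}T_\star+(\partial+1)^{-1}(I-T_\star).$$
Consequently,
$$\mathcal K(\lambda):=(\partial-S_\star(\lambda))^{-1}\chi\,\big(S(\lambda)-S_\star(\lambda)\big)$$
is analytic on $|\lambda|<R$, with $\|\mathcal K\|_{\infty,R}\leqslant8\gamma^2$.

Put $H_k:=\chi(S_k-S_{\star,k})$ and $A_t:=S_{\star,k}+tH_k$ for $t\in[0,1]$. The operator $J_k\partial$ is skew-adjoint. By (9), the Hermitian part of the bounded operator $J_kA_t$ is at least $\tau/4$. Thus $J_k(A_t-\partial)$ and its adjoint are bounded below by $\tau/4$. As $J_k$ is unitary, $\partial-A_t$ has an inverse of norm at most $4/\tau$.

The operator $\tilde{\mathcal K}_k:=D_k\mathcal K(\lambda_k)D_k^{-1}=(\partial-A_0)^{-1}H_k$ therefore has norm at most $32/\tau^2$. By the resolvent identity,
$$(I-t\tilde{\mathcal K}_k)^{-1}=I+t(\partial-A_t)^{-1}H_k.$$
So Lemma 2 applies with $b=33/\tau^2$, $s=\cot(\theta/2)\leqslant2\kappa$ and $\Gamma=8\gamma^2$, provided that $c_\tau$ is large enough. We obtain
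$$\|(I-\mathcal K(\lambda))^{-1}\|\leqslant2c_b\kappa\quad\text{for all }\lambda\in\mathbb D.\tag{10}$$

*Step 3: The controller is well defined.* Let $\omega\in\mathbb R$. Repeat Step 2 on $\mathbb C^{n_u+n_y}$, with $\partial$ replaced by $j\omega$ and $\chi$ by $1$. All bounds are unchanged. Hence $(j\omega I-S_\star)^{-1}(j\omega I-S)$ is invertible on $\mathbb D$. So $S(\lambda)$ has no imaginary eigenvalue for $\lambda\in\mathbb D$, and $K_Q$ is well defined.

*Step 4: Stability.* Fix $\lambda\in\mathbb D$ and $v\in\ker E(\lambda)$. Then $e^{S\xi}v$ decays exponentially as $\xi\to\infty$. Define
$$x(\xi):=\begin{cases}e^{\xi}T_\star v,&\xi<0,\\e^{S\xi}v,&\xi>0,\end{cases}\qquad g(\xi):=\begin{cases}0,&\xi<0,\\e^{-\xi}(I-T_\star)v,&\xi>0.\end{cases}$$
The function $x-g$ is continuous at $0$ and belongs to $H^1$. It satisfies $(\partial-S_\star)(x-g)=\chi(S-S_\star)x$, so $(I-\mathcal K)x=g$. Moreover, $\|x\|_{L^2}^2\geqslant|T_\star v|^2/2$ and $\|g\|_{L^2}^2=|(I-T_\star)v|^2/2$. By (10),
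$$|T_\star v|\leqslant2c_b\kappa\,|(I-T_\star)v|\quad\text{for all }v\in\ker E(\lambda).\tag{11}$$
If also $v\in\mathcal V_P(\lambda)=\operatorname{im}T_\star$, then (11) forces $v=0$. By (1), $K_Q$ stabilizes $P$.

Finally, let $T:=T(P,K_Q)$ and $v:=(I-T)w$. Then $v\in\ker E$ and $(I-T_\star)v=(I-T_\star)w$. By (11), $|v|\leqslant(1+2c_b\kappa)\kappa|w|$. Since $\|T\|=\|I-T\|$, the gain bound follows. ∎

### E. Proof of Theorem 3

*Statement 1.* Let $N=2M$. For a real polynomial $a$ with $a(0)=1$ and no zero in $|\lambda|\leqslant R$, define
$$P_a:=\frac{a(1+\lambda^M)-(1-\lambda^M)}{a(1+\lambda^M)+(1-\lambda^M)},\qquad K_a:=\frac{a-1}{a+1}.$$
On the grid, $\lambda_k^M=\pm1$, so all these plants produce the same data $P_a(\lambda_k)=\lambda_k^M$. Comparing images and kernels shows that
$$T(P_a,K_a)=U\begin{bmatrix}1&0\\\lambda^M&0\end{bmatrix}U^{-1},\qquad U:=\frac12\begin{bmatrix}a+1&a-1\\a-1&a+1\end{bmatrix}.$$
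The matrix $U$ is normal, with eigenvalues $a$ and $1$. Fix $c_1\in(c_R,c)$, and suppose that
$$1/c_1<|a(\lambda)|<c_1\quad\text{for }|\lambda|\leqslant R.\tag{12}$$
Then $\|T(P_a,K_a)(\lambda)\|\leqslant c_1\sqrt{1+|\lambda|^N}$. So $P_a$ satisfies Assumption 2 once $N$ is large.

Let $K$ be any controller. Take an arc between two adjacent grid points that contains $j$. On this arc, let $(k_1,k_2)$ be a continuous vector spanning $\mathcal W_K$. We have $\mathcal V_{P_a}=\mathcal W_K$ at $\lambda$ exactly when
$$a\,(1+\lambda^M)(k_1-k_2)=(1-\lambda^M)(k_1+k_2).\tag{13}$$
The function $|(1+\lambda^M)(k_1-k_2)|-|(1-\lambda^M)(k_1+k_2)|$ is nonnegative at one end of the arc and nonpositive at the other. It therefore vanishes at a point $\mu$ with $|\mu-j|\leqslant\pi/M$. So there is $\phi\in[-\pi,\pi]$ such that (13) holds at $\mu$ whenever $a(\mu)=e^{j\phi}$.

It remains to construct $a$. For $R'>R$, consider
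$$\tilde a(\lambda):=\exp\big(t_1\arctan(\lambda/R')+t_2\lambda^2\big),\qquad t_1,t_2\in\mathbb R.$$
As $N\to\infty$, the exponent at $\mu$ converges to the invertible real-linear map $(t_1,t_2)\mapsto jt_1\operatorname{artanh}(1/R')-t_2$. It can thus be made equal to $j\phi$ with
$$|t_1|\leqslant\pi/\operatorname{artanh}(1/R')+o(1),\qquad t_2=o(1),$$
uniformly in $K$. Since $|\Re\arctan|<\pi/4$ on the open unit disc, $\tilde a$ satisfies (12) if $R'$ is close to $R$ and $N$ is large.

Let $a$ be a Taylor polynomial of $\tilde a$ of high degree, corrected by small real multiples of $\lambda$ and $\lambda^2$ so that $a(\mu)=e^{j\phi}$. Then (12) holds, and (13) holds at $\mu$. By (1), $K$ does not stabilize $P_a$.

*A parity argument.* The remaining statements use the following observation [17]. The plant $P_0=0$ always satisfies Assumption 2, and a controller $K$ that stabilizes it is analytic on $\mathbb D$. Let $P_1=n/d$, where $n$ and $d$ are real, analytic on $\mathbb D$ and have no common zero there. Suppose that $d$ has opposite signs at two zeros of $n$ in $[0,1]$. Then $d-Kn$ vanishes between them, so (1) fails for $P_1$. Hence $P_0$ and $P_1$ have no common stabilizing controller.

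*Statement 2.* Put $\mu:=1/(N+2)$ and
$$B(\lambda):=\prod_{\zeta\in Z}\frac{R(\lambda-\zeta)}{R^2-\bar\zeta\lambda},\qquad n:=\lambda(1-\lambda)B,\qquad d:=1-\lambda/\mu.$$
The plant $P_1=n/d$ is real and vanishes on $Z$. The parity argument applies at $0$ and $1$. We must check Assumption 2 for $P_1$.

We have $|B|=1$ on $|\lambda|=R$ and $|B(0)|=R^{-N}$. The function $-\ln|B|$ is positive and harmonic on the open unit disc. Harnack's inequality gives $|B(\mu)|\geqslant R^{-N-2}$.

Define $y:=\lambda/(\mu\,n(\mu))$ and $x:=(1-yn)/d$. These functions are analytic on $|\lambda|\leqslant R$, with $xd+yn=1$, $x(0)=1$ and $y(0)=0$. Therefore
$$T(P_1,-y/x)=\begin{bmatrix}d\\n\end{bmatrix}\begin{bmatrix}x&y\end{bmatrix}.$$
On $|\lambda|=R$, we have
$$1\leqslant|d|\leqslant\frac{R+1}\mu,\qquad|n|\leqslant R(R+1),\qquad|y|\leqslant\frac{2R^{N+3}}{\mu^2},\qquad|x|\leqslant1+|y||n|.$$
By the maximum principle, $\|T(P_1,-y/x)\|_{\infty,R}\leqslant c_R'N^3R^N$ for a constant $c_R'$.

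*Statement 3.* Put $\alpha:=\arcsin\varepsilon$. We construct a rational $P_1$ such that:

- (a) some rational controller stabilizes it with $\|T\|_\infty<\kappa$;
- (b) $\arctan|P_1|<2\alpha$ on the unit circle;
- (c) the parity argument applies to it.

This suffices. By (a), Assumption 2 holds for some $R>1$ and $\gamma$. By (b), the FRF samples with the phase of $P_1(\lambda_k)$ and modulus $\tan(\frac12\arctan|P_1(\lambda_k)|)$ satisfy Assumption 1 for both $P_0$ and $P_1$.

Choose $\theta<\theta_1<\theta_2<\min\{2\alpha,\pi/2\}$. Choose $\ell$ so large that, with $\theta_3:=\pi/(2\tanh\ell)$,
$$\theta_2\tanh\ell>\theta_1,\qquad0\leqslant\theta_3-\theta_2\leqslant\pi-2\theta_1.$$
For small $h>0$, the function
$$\zeta(\lambda):=2\operatorname{artanh}\big(\lambda\tanh(\ell/h)\big)-\ell/h$$
maps a neighborhood of $\mathbb D$ into the strip $|\Im\zeta|<\pi/2$, with $\zeta(0)=-\ell/h$ and $\zeta(1)=\ell/h$. Put $\beta:=\tanh(\zeta/2)$, so that $|\beta|\leqslant1$, and $\psi:=\tanh(h\zeta)$. With $\operatorname{Rot}(\phi):=\left[\begin{smallmatrix}\cos\phi&-\sin\phi\\\sin\phi&\cos\phi\end{smallmatrix}\right]$, define
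$$G=\begin{bmatrix}d\\n\end{bmatrix}:=\operatorname{Rot}(-\theta_2\psi)\begin{bmatrix}\beta\cos\theta_1\\\sin\theta_1\end{bmatrix},\qquad F:=\operatorname{Rot}(-\theta_3\psi)\begin{bmatrix}1\\0\end{bmatrix}.$$
Let $P_1:=n/d$ and $K_1:=F_1/F_2$. Since $F(0)=(0,1)$, we have $K_1(0)=0$.

Consider any sequence $h\to0$ and any accompanying points $\lambda\in\mathbb D$. Along a subsequence, one of two cases occurs:

- (A) $\zeta$ stays bounded, and $\psi\to0$;
- (B) $\Re\zeta\to\pm\infty$, so that $\beta\to\pm1$ and $\psi\to\pm\sigma$ for some $\sigma\in[0,1]$.

For (a), the projection onto $G$ along $F$ has norm $|G||F|/|\Delta|$, where
$$\Delta:=\det[F\ \ G]=\sin\theta_1\cos\big((\theta_3-\theta_2)\psi\big)+\beta\cos\theta_1\sin\big((\theta_3-\theta_2)\psi\big).$$
In case (A), $\Delta\to\sin\theta_1$. In case (B), $\Delta\to\sin(\theta_1+(\theta_3-\theta_2)\sigma)\geqslant\sin\theta_1$. In both cases $\limsup|G||F|\leqslant1$. Since $1/\sin\theta_1<\kappa$, the stability and gain claims in (a) hold for small $h$.

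For (b), let $|\lambda|=1$. Then $|\tanh((\zeta+\ell/h)/2)|=\tanh(\ell/h)$, which is equivalent to
$$\cos\Im\zeta=\frac{\cosh(\Re\zeta+\ell/h)}{\cosh(2\ell/h)}.$$
In case (A), the right-hand side tends to $0$. Hence $|\beta|\to1$ and $\arctan|P_1|\to\theta_1$. In case (B), $\arctan|P_1|\to|\theta_1-\theta_2\sigma|\leqslant\theta_2$. So (b) holds for small $h$.

For (c), the vector $G$ is real and nonzero on $[0,1]$. Its continuous polar angle is $-\theta_2\psi+\arg(\beta\cos\theta_1+j\sin\theta_1)$. As $h\to0$, this angle tends to
$$\pi-\theta_1+\theta_2\tanh\ell\in(\pi,\tfrac{3\pi}2)\ \text{ at }\lambda=0,\qquad\theta_1-\theta_2\tanh\ell<0\ \text{ at }\lambda=1.$$
For small $h$, we therefore have $d(0)\neq0$, so $P_1$ is a plant. The angle also passes through $\pi$ and through $0$. At these two points, $n$ vanishes and $d$ has opposite signs.

Fix such an $h$, and replace $G$ and $F$ by Taylor polynomials of high degree. This preserves their values at $0$, the strict inequalities in (a) and (b), and the two crossings of the polar angle. The resulting $P_1$ and $K_1$ are rational, which completes the proof. ∎
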